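# Sharp backtracking conditions for an extrapolated proximal algorithm in fractional programming

Claude

*Autonomous unpublished manuscript*

## Abstract

The proximal-gradient-subgradient algorithm with backtracked extrapolation (PGSA_BE) minimizes a ratio $(f+h)/g$, where $f$ and $g$ are convex and $\nabla h$ is $L$-Lipschitz. It discards an extrapolated step that shrinks the denominator by too large a factor. We ask how far this test can be weakened. To each finite sequence of denominator values and extrapolation parameters we attach a continued-fraction recursion. If the recursion stays positive, the objective cannot exceed its initial value. If it turns negative and the step size is $1/L$, the sequence occurs along a periodic orbit through a noncritical point of a planar problem. For this step size, the recursion thus decides, borderline cases aside, which steps after a periodic restart can be accepted on the evidence of the denominators alone. For constant extrapolation and every step size in $(0,1/L]$, we also obtain two sharp constants: the best threshold in the original test, and the bound on $\sup g/\inf g$ below which no test is needed. The original threshold is optimal if $h$ is convex or the step size is $1/L$, and can be lowered otherwise.

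*MSC:* 90C26, 90C32, 65K05

*Keywords:* Fractional programming; Extrapolation; Backtracking; Periodic orbit; Continued fraction

## 1. Introduction

Proximal methods for minimizing a ratio of two functions are often combined with extrapolation, and the denominator then restricts how much extrapolation is allowed. We study this restriction for the problem

$$\min\Big\{\frac{f(x)+h(x)}{g(x)} : x\in\operatorname{dom}(f),\ g(x)\ne0\Big\}.\tag{1.1}$$

We write $F$ for the objective, extended by $+\infty$ outside the feasible set, and impose the following conditions throughout.

**Assumption 1.**

(a) $f:\mathbb R^n\to(-\infty,+\infty]$ is proper, lower semicontinuous, convex, and continuous on $\operatorname{dom}(f)$.

(b) $g:\mathbb R^n\to\mathbb R$ is convex, and nonnegative on $\operatorname{dom}(f)$.

(c) $h$ is differentiable, and $h+\frac l2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-h$ are convex, where $0\le l\le L$ and $L>0$.

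(d) $f+h$ is nonnegative, and is positive wherever $g$ vanishes.

By (c), $\nabla h$ is $L$-Lipschitz. The case of convex $h$ is $l=0$.

Fix a step size $0<\alpha\le1/L$. Given $x^{k-1}$ and $x^k\in\operatorname{dom}(F)$, put $c_k=F(x^k)$, choose $y^{k+1}\in\partial g(x^k)$, and define

$$T_k(\beta):=\operatorname{prox}_{\alpha f}\big(u-\alpha\nabla h(u)+\alpha c_ky^{k+1}\big),\qquad u=x^k+\beta(x^k-x^{k-1}).\tag{1.2}$$

The iteration $x^{k+1}=T_k(0)$ descends from Dinkelbach's method [5] and was analyzed in [2,14]. Li, Shen, Zhang and Zhou [9] added extrapolation. Their algorithm PGSA_BE takes $x^{k+1}=T_k(\beta_k)$ unless

$$\frac{g(T_k(\beta_k))}{g(x^k)}<\theta\beta_k^2,\tag{1.3}$$

in which case it backtracks to $T_k(0)$. They use $\theta=(1+\alpha l)/(1-\epsilon)$ with a small $\epsilon>0$. The next example shows that the test cannot simply be dropped.

**Example 1** *(A cycle in sparse recovery).* In dimension one, both penalized recovery models of [9] include the problem

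$$\min\Big\{\frac{\lambda|x|+\frac12(x-10^{-2})^2}{|x|}:10^{-5}\le x\le1\Big\}.$$

The objective is strictly convex, and $10^{-2}$ is its only critical point. With $\alpha=1/2$, $\beta_k=0.9$ and no test, $x^{k+1}$ is the projection of

$$1.2x^k-0.45x^{k-1}+2.5\cdot10^{-5}/x^k$$

onto $[10^{-5},1]$. From $x^{-1}=x^0=1$, the next four iterates are $0.7500$, $0.4501$, $0.2026$ and $0.0407$, to four decimals. The following three values before projection are below $-0.04$, above $2.4$ and above $1.1$. Hence $x^5=10^{-5}$ and $x^6=x^7=1$ exactly, and the sequence has period seven.

The mechanism is that speed acquired where $g$ is large costs little in terms of $F$, and can be exchanged for a large increase of $F$ where $g$ is small. This suggests the question of this paper: *exactly which variations of the denominator can extrapolation tolerate?*

The earlier results known to us are sufficient conditions. For $g\equiv1$, Wen, Chen and Pong [13] allow $\sup_k\beta_k<\sqrt{L/(L+l)}$. Boţ, Dao and Li [3] use no test in a related scheme, but tie the extrapolation to upper and lower bounds on $g$, and it must vanish when $\inf g=0$. The methods of [4,7] add a proximal term to $c_k$ and so leave the form (1.2). Tao [11] gives counterexamples to whole-sequence convergence for a splitting method with variable smoothing. For smooth minimization, cycles of momentum methods were constructed in [6,8]. Our construction borrows the use of polygonal cycles from [6] and convex interpolation from [12].

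Put

$$\sigma:=\alpha L,\qquad s:=\alpha l,\qquad \tau:=\Big(\frac{1-\sigma+\sqrt{1+(2-\sigma)s}}{2-\sigma}\Big)^2 .\tag{1.4}$$

Below, "converges" means that every accumulation point is critical, for all problems satisfying Assumption 1. "Cycles" means that some such problem has a periodic orbit through a noncritical point. Our results are as follows.

- For $\alpha=1/L$, an explicit scalar recursion decides, apart from a borderline case, whether a sequence of denominator values excludes an increase of $F$ or occurs along a cycle (Theorem 5.1). It yields a convergent test with a matching optimality property (Corollary 5.3).
- For constant $\beta_k>0$, the test (1.3) converges if $\theta>\tau$ and cycles if $\theta<\tau$ (Theorem 6.1). The constant $1+\alpha l$ of [9] equals $\tau$ precisely when $l=0$ or $\alpha=1/L$.
- For $l=0$, $\alpha=1/L$ and periodic restarts with longest stretch of $m$ positive parameters, the critical value of $\theta$ is $\cos^2\frac{\pi}{2m+2}$ (Theorem 6.2).
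- For constant $\beta_k=\beta\in(0,\tau^{-1/2})$ and no test, we find the critical value of $\kappa=\sup g/\inf g$ over $\operatorname{dom}(f)$ (Theorem 6.3). For $l=0$ and $\alpha=1/L$, the iteration converges if $\beta<\sqrt{2\kappa-1}/\kappa$ and cycles if $\beta>\sqrt{2\kappa-1}/\kappa$. The analysis of [9] covers only $\beta<1/\sqrt\kappa$.

In the convergent cases, the whole sequence converges if the data are semialgebraic, $F$ is level-bounded and $\tau\sup_k\beta_k^2<1$.

Section 2 collects preliminaries. Section 3 introduces the new test and proves subsequential convergence, and Section 4 treats the whole sequence. Periodic orbits are constructed in Section 5, and the explicit thresholds are derived in Section 6. Section 7 concludes.

## 2. Notation and preliminaries

The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$, $g^*$ is the Fenchel conjugate of $g$, and $\partial$ is the limiting subdifferential. As in [9], $x\in\operatorname{dom}(F)$ is *critical* if

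$$0\in\partial f(x)+\nabla h(x)-F(x)\partial g(x).$$

We always take $\beta_k\in[0,1]$ and $x^{-1}=x^0$, so we may put $\beta_0=0$. A *run* is a sequence in $\operatorname{dom}(F)$ with $x^{k+1}\in\{T_k(\beta_k),T_k(0)\}$. We write $\Delta_k=x^k-x^{k-1}$, and call a run *dissipative* if

$$\sup_kF(x^k)<\infty\qquad\text{and}\qquad\sum_k\frac{\|\Delta_k\|^2}{g(x^k)}<\infty .$$

### 2.1. A scalar function

Let $\bar\zeta:=(1+s)/2$ and define

$$\Psi(\zeta):=\begin{cases}1+\dfrac s2-\dfrac{(1+s)^2}{4\zeta},&0<\zeta\le\bar\zeta,\\[2mm]1-\dfrac\sigma2-\dfrac{(1-\sigma)^2}{4\zeta-2\sigma-2s},&\zeta>\bar\zeta,\end{cases}
\qquad
\rho(\zeta):=\begin{cases}\dfrac{\bar\zeta}{\zeta},&0<\zeta\le\bar\zeta,\\[2mm]\dfrac{1-\sigma}{2\zeta-\sigma-s},&\zeta>\bar\zeta.\end{cases}$$

We extend these by $\Psi(0)=-\infty$, $\Psi(\infty)=1-\sigma/2$ and $\rho(\infty)=0$. Note that $\Psi(\bar\zeta)=1/2$. We also need

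$$P(z):=1+\frac s2-(1+s)z-\frac{\sigma+s}2(1-z)_+^2 .$$

**Lemma 2.1.** *The following statements hold.*

(i) *For $0<\zeta<\infty$, $\Psi(\zeta)=\min_{z\ge0}\{\zeta z^2+P(z)\}$, and the minimum is attained at $\rho(\zeta)$. In particular, $\Psi$ is concave, continuous and nondecreasing on $(0,\infty)$.*

(ii) *$\Psi(\zeta)\le\zeta/\tau$, with equality at some $\zeta_\star\in(0,\infty)$.*

(iii) *$1\le\tau\le1+s$, and $\tau=1+s$ if and only if $s=0$ or $\sigma=1$.*

The proof is in Appendix A. We write $\mu_\star:=\Psi(\zeta_\star)=\zeta_\star/\tau$.

### 2.2. The Kurdyka-Łojasiewicz framework

Proper lower semicontinuous semialgebraic functions have the Kurdyka-Łojasiewicz property [1]. Hence [9, Proposition 2.7] gives the following.

**Proposition 2.2.** *Let $H$ be proper, lower semicontinuous and semialgebraic, and let $\{(a^k,b^k)\}$ be bounded. Suppose that there are $C_1,C_2>0$ such that:*

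(i) *$H(a^{k+1},b^{k+1})+C_1\|a^{k+1}-a^k\|^2\le H(a^k,b^k)$ for large $k$;*

(ii) *for large $k$, some element of $\partial H(a^{k+1},b^{k+1})$ has norm at most $C_2\|a^{k+1}-a^k\|$;*

(iii) *$H(a^k,b^k)$ has a finite limit, and $H$ takes this value at every accumulation point.*

*Then $\sum_k\|a^{k+1}-a^k\|<\infty$.*

## 3. The proximal-gradient-subgradient algorithm with recursive backtracking

The analyses in [9,13] add a fixed multiple of $\|\Delta_k\|^2$ to the numerator. We let this multiple vary with $k$, which requires a one-parameter family of descent inequalities.

**Lemma 3.1.** *Let $x^k\in\operatorname{dom}(F)$, $x^+=T_k(\beta)$, $w=x^+-x^k$, $z=\beta\Delta_k$ and $\eta^+=g(x^k)+\langle y^{k+1},w\rangle$. Then $\eta^+\le g(x^+)$, and for every $\zeta\in(0,\infty)$,*

$$f(x^+)+h(x^+)+\frac{\Psi(\zeta)}\alpha\|w\|^2\le c_k\eta^++\frac\zeta\alpha\|z\|^2.\tag{3.1}$$

*If $z=0$, then (3.1) also holds for $\zeta=\infty$ with the last term omitted, and $x^+\in\operatorname{dom}(F)$.*

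**Proof.** The bound on $\eta^+$ is the subgradient inequality. Let $u=x^k+z$. By (1.2),

$$v:=\frac{z-w}\alpha-\nabla h(u)+c_ky^{k+1}\in\partial f(x^+).\tag{3.2}$$

Using $f(x^+)-f(x^k)\le\langle v,w\rangle$ and $f(x^k)+h(x^k)=c_kg(x^k)$, we get

$$f(x^+)+h(x^+)-c_k\eta^+\le\frac{\langle z-w,w\rangle}\alpha+h(x^+)-h(x^k)-\langle\nabla h(u),w\rangle.\tag{3.3}$$

The function

$$\varphi(x):=h(x)-h(u)-\langle\nabla h(u),x-u\rangle+\tfrac l2\|x-u\|^2$$

is convex and satisfies $0\le\varphi\le\frac{L+l}2\|\cdot-u\|^2$. Moreover,

$$h(x^+)-h(x^k)-\langle\nabla h(u),w\rangle=\varphi(x^+)-\varphi(x^k)-\tfrac l2\big(\|w\|^2-2\langle z,w\rangle\big).\tag{3.4}$$

For $j\in(0,1]$, write $x^+=(1-j)x^k+j(x^k+w/j)$. Convexity gives

$$\varphi(x^+)\le\varphi(x^k)+\frac{L+l}{2j}\|w-jz\|^2 .$$

Therefore $\alpha$ times the left side of (3.3) is at most

$$-\Big(1+\frac s2\Big)\|w\|^2+(1+s)\langle z,w\rangle+\frac{\sigma+s}{2j}\|w-jz\|^2.\tag{3.5}$$

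If $\zeta\le\bar\zeta$, take $j=\zeta/\bar\zeta$ and replace $\sigma+s$ by the upper bound $1+s$. The inner products cancel and leave $-\Psi(\zeta)\|w\|^2+\zeta\|z\|^2$.

If $\zeta>\bar\zeta$, take $j=1$. Then (3.5) equals

$$-\Big(1-\frac\sigma2\Big)\|w\|^2+(1-\sigma)\langle z,w\rangle+\frac{\sigma+s}2\|z\|^2 .$$

Young's inequality bounds the middle term by $(\zeta-\frac{\sigma+s}2)\|z\|^2+\frac{(1-\sigma)^2}{4\zeta-2\sigma-2s}\|w\|^2$. This proves (3.1).

If $z=0$, let $\zeta\to\infty$. Were $g(x^+)=0$, the resulting inequality would force $w=0$, contradicting $g(x^k)>0$. □

We choose $\zeta$ so that consecutive inequalities telescope. This gives the following algorithm.

---

**Algorithm 1.** PGSA with recursive backtracking.

**Step 0.** Input $x^{-1}=x^0\in\operatorname{dom}(F)$, $\alpha$, $\{\beta_k\}$ and $\epsilon\in(0,1/2)$. Set $\mu_0=1$ and $k\leftarrow0$.

**Step 1.** Compute $x^{k+1}=T_k(\beta_k)$ and
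$$\zeta_k=\frac{\mu_k\,g(x^{k+1})}{\beta_k^2\,g(x^k)},\qquad\text{with }\zeta_k=\infty\text{ if }\beta_k=0 .$$

**Step 2.** If $\Psi(\zeta_k)\le\epsilon$, reset $x^{k+1}=T_k(0)$ and $\zeta_k=\infty$.

**Step 3.** Set $\mu_{k+1}=\Psi(\zeta_k)-\epsilon$ and $k\leftarrow k+1$, and return to Step 1.

---

Suppose that $2\epsilon$ is the tolerance used in PGSA_BE. Then Algorithm 1 does not backtrack before PGSA_BE first does. Indeed, if $\mu_k\ge\frac12-\epsilon$ and PGSA_BE accepts the step, then $\zeta_k\ge\bar\zeta$, so $\mu_{k+1}\ge\frac12-\epsilon$. Algorithm 1 also accepts some larger drops of $g$. These reduce $\mu_k$ and make the following tests stricter.

**Proposition 3.2.** *Algorithm 1 generates a dissipative run. More precisely, $V_k:=F(x^k)+\frac{\mu_k\|\Delta_k\|^2}{\alpha g(x^k)}$ satisfies*

$$V_{k+1}+\frac{\epsilon\|\Delta_{k+1}\|^2}{\alpha g(x^{k+1})}\le V_k.\tag{3.6}$$

**Proof.** By Step 2 and Lemma 3.1, $\mu_k>0$ and $x^k\in\operatorname{dom}(F)$ for all $k$. Apply (3.1) with $\zeta=\zeta_k$, bound $\eta^+$ by $g(x^{k+1})$, and divide by $g(x^{k+1})$. The last term becomes $\mu_k\|\Delta_k\|^2/(\alpha g(x^k))$ for an extrapolated step and is absent otherwise. This gives (3.6). Since $V_k\ge F(x^k)\ge0$, summation shows that the run is dissipative. □

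**Theorem 3.3.** *Every accumulation point of a dissipative run is a critical point of $F$.*

**Proof.** Let $x^{k_j}\to x^\star$. Since $g(x^{k_j})$ is bounded, $\Delta_{k_j}\to0$, so $x^{k_j-1}\to x^\star$. The same argument gives $x^{k_j-2}\to x^\star$.

Lower semicontinuity yields $f(x^\star)+h(x^\star)\le g(x^\star)\sup_kF(x^k)$. By Assumption 1(d), $x^\star\in\operatorname{dom}(F)$, and hence $c_{k_j-1}\to F(x^\star)$. Along a further subsequence, $y^{k_j}\to y^\star\in\partial g(x^\star)$. Passing to the limit in (1.2) gives

$$x^\star=\operatorname{prox}_{\alpha f}\big(x^\star-\alpha\nabla h(x^\star)+\alpha F(x^\star)y^\star\big),$$

so $x^\star$ is critical. □

## 4. Global sequence convergence

We use a merit function involving $g^*$, as in [9,10]. The argument needs only one subgradient of this function, which we obtain from a smooth minorant. This avoids the assumptions in [9] that $f$ is locally Lipschitz and that $g$ is smooth or $g^*$ is calm.

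**Theorem 4.1.** *Suppose that $f,g,h$ are semialgebraic, that $F$ is level-bounded, and that $\bar\beta:=\sup_k\beta_k$ satisfies $\tau\bar\beta^2<1$. Then every dissipative run has finite length and converges to a critical point of $F$.*

**Proof.** The run is bounded, and its closure lies in $\operatorname{dom}(F)$ by Theorem 3.3. Hence $0<d_1\le g(x^k)\le d_2$ for some constants $d_1,d_2$. It follows that $\Delta_k\to0$, and $\{y^k\}$ is bounded. Put

$$\eta_k:=g(x^{k-1})+\langle y^k,\Delta_k\rangle=\langle x^k,y^k\rangle-g^*(y^k).$$

Then $0\le g(x^k)-\eta_k=O(\|\Delta_k\|)$ and $\eta_{k+1}/\eta_k\to1$.

Fix $\mu\in(\bar\beta^2\zeta_\star,\mu_\star)$ and define

$$Q(x,y,z):=\frac{f(x)+h(x)+\frac\mu\alpha\|x-z\|^2}{\langle x,y\rangle-g^*(y)}$$

where the denominator is at least $d_1/2$, and $Q:=+\infty$ elsewhere. This function is proper, lower semicontinuous and semialgebraic. Let $Q_k:=Q(x^k,y^k,x^{k-1})$. We check the conditions of Proposition 2.2 with $a^k=(x^k,x^{k-1})$ and $b^k=y^k$.

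We first verify Item (i). For large $k$, inequality (3.1) with $\zeta=\zeta_\star$ and the bound $\eta_k\le g(x^k)$ give

$$Q_{k+1}+\frac{\mu_\star-\mu}{\alpha\eta_{k+1}}\|\Delta_{k+1}\|^2\le c_k+\frac{\bar\beta^2\zeta_\star}{\alpha\eta_{k+1}}\|\Delta_k\|^2\le Q_k-\frac1\alpha\Big(\frac\mu{\eta_k}-\frac{\bar\beta^2\zeta_\star}{\eta_{k+1}}\Big)\|\Delta_k\|^2 .$$

The last bracket is eventually bounded below by a positive constant.

Next we verify Item (ii). Let $v^{k+1}\in\partial f(x^{k+1})$ be the vector in (3.2). These vectors are bounded, and

$$\langle v^k,\Delta_{k+1}\rangle\le f(x^{k+1})-f(x^k)\le\langle v^{k+1},\Delta_{k+1}\rangle .$$

Therefore $|Q_{k+1}-c_k|=O(\|\Delta_{k+1}\|)$. Since $f+h\ge0$ and $g^*(y)\ge\langle x^k,y\rangle-g(x^k)$, the smooth function

$$(x,y,z)\mapsto\frac{f(x^{k+1})+\langle v^{k+1},x-x^{k+1}\rangle+h(x)+\frac\mu\alpha\|x-z\|^2}{g(x^k)+\langle y,x-x^k\rangle}$$

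lies below $Q$ near $(x^{k+1},y^{k+1},x^k)$ and agrees with $Q$ at that point. Its gradient there,

$$\frac1{\eta_{k+1}}\Big(v^{k+1}+\nabla h(x^{k+1})+\tfrac{2\mu}\alpha\Delta_{k+1}-Q_{k+1}y^{k+1},\ -Q_{k+1}\Delta_{k+1},\ -\tfrac{2\mu}\alpha\Delta_{k+1}\Big),$$

is thus a subgradient of $Q$. By (3.2), its norm is $O(\|\Delta_k\|+\|\Delta_{k+1}\|)$.

Finally, $Q_k$ converges, and $c_k$ has the same limit. Each accumulation point has the form $(x^\star,y^\star,x^\star)$ with $y^\star\in\partial g(x^\star)$. There $Q$ equals $F(x^\star)=\lim_kc_k$, which is Item (iii). Proposition 2.2 and Theorem 3.3 finish the proof. □

## 5. Periodic orbits and optimality of the recursion

A *history* consists of parameters $\beta_0=0,\beta_1,\dots,\beta_{N-1}\in[0,1]$ and positive numbers $\gamma_0,\dots,\gamma_N$. The number $\gamma_k$ stands for $g(x^k)$. We apply the recursion of Algorithm 1 with $\epsilon=0$:

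$$\zeta_k=\frac{\mu_k\gamma_{k+1}}{\beta_k^2\gamma_k}\quad(\zeta_k=\infty\text{ if }\beta_k=0),\qquad\mu_{k+1}=\Psi(\zeta_k).\tag{5.1}$$

The history is *safe* if $\mu_1,\dots,\mu_N>0$. It is *unsafe* if $\mu_1,\dots,\mu_{N-1}>0>\mu_N$. For $l=0$ and $\alpha=1/L$, the recursion is the truncated continued fraction

$$\mu_1=\frac12,\qquad\mu_{k+1}=\min\Big\{\frac12,\ 1-\frac{\beta_k^2\gamma_k}{4\gamma_{k+1}\mu_k}\Big\}.$$

A *planar problem* is an instance of (1.1) in $\mathbb R^2$ that satisfies Assumption 1 with the given $L$ and $l$, and in which $f$ and $g$ are polyhedral, $g>0$, $\operatorname{dom}(f)$ is a polygon, and $h$ is piecewise quadratic. Its data are semialgebraic and its objective is level-bounded.

**Theorem 5.1.** *Let a history be given.*

(i) *Suppose that it is safe. On any problem, if $x^{k+1}=T_k(\beta_k)$ for $k<N$ and $g(x^k)=\gamma_k$ for $k\le N$, then $F(x^k)\le F(x^0)$ for all $k\le N$.*

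(ii) *Suppose that it is unsafe, and that either $\alpha=1/L$ or $\zeta_1\ge\dots\ge\zeta_{N-1}$. Let $0<\gamma_-<\min_k\gamma_k$. For every sufficiently large $M$, there is a planar problem whose domain has vertices $p_0,\dots,p_{M-1}$, indexed modulo $M$, such that:*

- (a) *$g(p_k)=\gamma_k$ for $0\le k\le N$, and $\gamma_-\le g\le\max_k\gamma_k$ on $\operatorname{dom}(f)$;*
- (b) *the step (1.2) from the pair $(p_{k-1},p_k)$ produces $p_{k+1}$, for $\beta=\beta_k$ if $1\le k<N$, and for every $\beta\in[0,1]$ if $k=0$ or $N\le k<M$;*
- (c) *$F(p_N)>F(p_0)$, and $p_0$ is not critical.*

By (b), an algorithm that accepts the steps of the history travels around the polygon, whatever it decides on the remaining edges.

We first realize the history on a line. Define

$$R(p,u,p'):=\frac{\langle p'-u,p'-p\rangle}\alpha-h(p')+h(p)+\langle\nabla h(u),p'-p\rangle ,$$

which is the negative of the right side of (3.3).

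**Lemma 5.2.** *Under the hypotheses of Theorem 5.1(ii), there are a piecewise quadratic $h_0\in C^1(\mathbb R)$ with $-l\le h_0''\le L$ and points $0=\xi_0<\dots<\xi_N$ such that*

$$E:=\sum_{k=0}^{N-1}\frac{R(\xi_k,u_k,\xi_{k+1})}{\gamma_{k+1}}<0 .$$

*Here $R$ is formed with $h_0$, $u_0=\xi_0$, and $u_k=\xi_k+\beta_k(\xi_k-\xi_{k-1})$ for $k\ge1$.*

**Proof.** For fixed $h_0$, the sum is continuous in the $\xi_k$. It therefore suffices to find a nondecreasing sequence with $E<0$.

Define the increments $\omega_k=\xi_k-\xi_{k-1}$ backwards. Put $\omega_N=1$. Put $\omega_k=\rho(\zeta_k)\omega_{k+1}/\beta_k$ if $\beta_k>0$, and $\omega_k=0$ if $\beta_k=0$. In all cases,

$$u_k-\xi_k=\beta_k\omega_k=\rho(\zeta_k)\omega_{k+1}.$$

Say that step $k$ *accelerates* if $u_k<\xi_{k+1}$ and *brakes* if $u_k>\xi_{k+1}$. The former requires $\zeta_k>\bar\zeta$, and the latter requires $\zeta_k<\bar\zeta$.

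We claim that no braking step precedes an accelerating one. This is clear if $\zeta_k$ is nonincreasing. If $\sigma=1$ and step $i$ accelerates, then $\rho(\zeta_i)=0$. Hence $\omega_1=\dots=\omega_i=0$, and no earlier step brakes.

Let $h_0''=L$ on the intervals $(u_i,\xi_{i+1})$ of the accelerating steps, and let $h_0''=-l$ elsewhere. No interval $(\xi_k,u_k)$ meets any of these intervals. For $i\le k$ this follows from their order on the line, and for $i>k$ it follows from the claim.

Consequently, the function $\varphi$ in (3.4), centered at $u_k$, satisfies

$$\varphi(\xi_k)=0,\qquad\varphi(\xi_{k+1})=\tfrac{L+l}2(\xi_{k+1}-u_k)_+^2 .$$

By (3.4), Lemma 2.1(i) and (5.1),

$$\alpha R(\xi_k,u_k,\xi_{k+1})=\omega_{k+1}^2P(\rho(\zeta_k))=\mu_{k+1}\omega_{k+1}^2-\frac{\gamma_{k+1}}{\gamma_k}\mu_k\omega_k^2 ,$$

where the last term is zero if $\beta_k=0$. Dividing by $\gamma_{k+1}$ and summing gives $\alpha E=\mu_N/\gamma_N<0$. □

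**Proof of Theorem 5.1.** Item (i) follows from (3.6) with $\epsilon=0$, whose proof uses only the positivity of the $\mu_k$. We prove Item (ii) in four steps. Put $h(x)=h_0(x_1)$, and put $\gamma_k=\gamma_0$ for $N<k\le M$.

*The polygon.* For $0\le k\le N$, let $p_k=(\xi_k,-\delta_0\xi_k(\xi_N-\xi_k))$. Write $u_k(\beta)=p_k+\beta(p_k-p_{k-1})$, so that $u_0(\beta_0)=p_0$. By Lemma 5.2, we can fix $\delta_0>0$ so small that

$$S_0:=\sum_{k=0}^{N-1}\frac{R(p_k,u_k(\beta_k),p_{k+1})}{\gamma_{k+1}}<0 .$$

For $N<k<M$, let $p_k=(a_k,a_k(\xi_N-a_k))$, where $a_k=\xi_N\frac{M-k}{M-N}$. The points lie in cyclic order on the boundary of a strictly convex region. Hence they are the vertices of a convex polygon $D$. Each edge $w_k:=p_{k+1}-p_k$ has a normal $n_k$ with

$$\langle n_k,p_j-p_k\rangle<0\qquad(j\ne k,k+1).$$

*The objective values.* Let $r_k$ be the maximum of $R(p_k,u_k(\beta),p_{k+1})$ over the values of $\beta$ listed in (b). We have

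$$|r_k|\le(1/\alpha+L)(\|w_k\|+\|w_{k-1}\|)\|w_k\|,$$

and $\|w_k\|=O(1/M)$ for $N\le k<M$. Thus $r_N=O(1/M)$, $r_k=O(1/M^2)$ for $N<k<M$, and $r_0\to R(p_0,p_0,p_1)$ as $M\to\infty$. It follows that

$$S:=\sum_{k=0}^{M-1}\frac{r_k}{\gamma_{k+1}}\longrightarrow S_0 .$$

The cyclic equations

$$c_k-c_{k+1}=\frac{r_k}{\gamma_{k+1}}-\frac SM\tag{5.2}$$

determine numbers $c_k$ up to a common constant, and $c_0-c_N\to S_0$. Fix $M$ so large that $S<0$ and $c_N>c_0$.

Put $f_k:=c_k\gamma_k-h(p_k)$. Choose the common constant so large that every $c_k$ is positive and $\min_kf_k+\min_Dh>0$. Let $f$ be the largest convex function with $f(p_k)\le f_k$ for all $k$. Then $f$ is polyhedral, $\operatorname{dom}(f)=D$ and $f+h>0$. Since each $p_k$ is a vertex, $f(p_k)=f_k$.

*The denominator.* Choose $\delta>0$ with $c_k\delta<\gamma_{k+1}|S|/M$ for all $k$. For $\Lambda>0$, define

$$y_k:=(\gamma_{k+1}-\gamma_k-\delta)\frac{w_k}{\|w_k\|^2}+\Lambda n_k,\qquad\ell_k(x):=\gamma_k+\langle y_k,x-p_k\rangle,$$

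and let $g:=\max\{\gamma_-,\ell_0,\dots,\ell_{M-1}\}$.

We have $\ell_k(p_k)=\gamma_k$ and $\ell_k(p_{k+1})=\gamma_{k+1}-\delta$. At all other vertices, $\ell_k\to-\infty$ as $\Lambda\to\infty$. For large $\Lambda$, therefore, $g=\ell_k$ near $p_k$. This gives $\partial g(p_k)=\{y_k\}$ and $F(p_k)=c_k$. It also gives (a), by convexity of $g$.

*The iteration.* Let $u=u_k(\beta)$, with $\beta$ as in (b). The step (1.2) produces $p_{k+1}$ if and only if

$$v:=\frac{u-p_{k+1}}\alpha-\nabla h(u)+c_ky_k\in\partial f(p_{k+1}).$$

This holds if the numbers $e_j:=f_j-f_{k+1}-\langle v,p_j-p_{k+1}\rangle$ are positive for all $j\ne k+1$. For $j=k$, substitution and (5.2) give

$$e_k=(c_k-c_{k+1})\gamma_{k+1}-c_k\delta-R(p_k,u,p_{k+1})\ge\frac{\gamma_{k+1}|S|}M-c_k\delta>0 .$$

For $j\ne k,k+1$, the number $e_j$ equals $-c_k\Lambda\langle n_k,p_j-p_{k+1}\rangle$ plus a term that is independent of $\Lambda$ and bounded in $\beta$. It is therefore positive for large $\Lambda$. This proves (b).

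Finally, if $p_0$ were critical, the step from $p_0$ with $\beta=0$ would return $p_0$, because $\partial g(p_0)$ is a singleton. By (b), it returns $p_1$. Together with $c_N>c_0$, this proves (c). □

The inequalities $e_j>0$ are strict. Hence (b) persists under small perturbations of the two input points within $D$.

Now suppose that $\{\beta_k\}$ has period $J$, so that the extrapolation restarts at every multiple of $J$. A *denominator test* is any rule for choosing between $T_k(\beta_k)$ and $T_k(0)$ that reads only the values of $g$ at the iterates and trial points since the last such restart. Both (1.3) and Algorithm 1 are of this kind. A test *accepts* a history if it does not backtrack when these values occur.

**Corollary 5.3.** *Let $\alpha=1/L$, and consider a history formed with the first $N\le J$ parameters of the schedule.*

(i) *If the history is safe, Algorithm 1 accepts it for all sufficiently small $\epsilon$.*

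(ii) *If the history is unsafe, every denominator test that accepts it cycles on a planar problem.*

**Proof.** Item (i) holds because $\mu_1,\dots,\mu_N$ depend continuously on $\epsilon$. For Item (ii), apply Theorem 5.1 with $M$ a multiple of $J$, and start at $p_0$. Each visit to $p_0$ occurs at a restart. The test then sees the given history and accepts it. On the remaining edges, both possible decisions give the same iterate. □

## 6. Explicit thresholds

In this section we solve the recursion in three situations. By Theorems 3.3 and 4.1, each assertion of dissipativity implies the corresponding convergence statements.

We use one observation repeatedly. Suppose that $N$ is the first index with $\mu_N\le0$. Then an arbitrarily small decrease of $\gamma_N$ makes the history unsafe, and it preserves $\zeta_1\ge\dots\ge\zeta_{N-1}$ if this holds.

### 6.1. The test of PGSA_BE

**Theorem 6.1.** *Consider the iteration with the test (1.3).*

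(i) *If $\theta>\tau$, every run is dissipative, for any parameters $\beta_k\in[0,1]$.*

(ii) *If $0\le\theta<\tau$ and $\beta_k=\beta\in(0,1]$ for $k\ge1$, the iteration cycles on a planar problem.*

**Proof.** For Item (i), the test and Lemma 3.1 keep the iterates in $\operatorname{dom}(F)$. Apply (3.1) with $\zeta=\zeta_\star=\tau\mu_\star$. Whether or not the step is accepted,

$$F(x^{k+1})+\frac{\mu_\star\|\Delta_{k+1}\|^2}{\alpha g(x^{k+1})}\le F(x^k)+\frac\tau\theta\cdot\frac{\mu_\star\|\Delta_k\|^2}{\alpha g(x^k)} .$$

Since $\tau/\theta<1$, summation proves the assertion.

For Item (ii), take $\theta'\in(\theta,\tau)$ and $\gamma_k=(\theta'\beta^2)^k$. Then $\zeta_k=\theta'\mu_k$. By Lemma 2.1(ii), $\mu_{k+1}\le(\theta'/\tau)\mu_k$ as long as $\mu_k>0$. Since $\Psi$ is negative near $0$, some $\mu_N$ is nonpositive.

After a small decrease of $\gamma_N$, we have an unsafe history with decreasing $\zeta_k$, and (1.3) accepts it. Theorem 5.1(ii) gives the cycle. □

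By Lemma 2.1(iii), the constant $1+\alpha l$ of [9] is therefore optimal when $l=0$ or $\alpha=1/L$, and can be lowered in all other cases. Restarts also lower the threshold, by an amount that we can compute.

**Theorem 6.2.** *Let $l=0$ and $\alpha=1/L$. Let $\{\beta_k\}$ be periodic with $\beta_0=0$, and let $m\ge1$ be the largest number of consecutive positive parameters. With the test (1.3), every run is dissipative if*

$$\theta>\cos^2\frac\pi{2m+2},$$

*and the iteration cycles on a planar problem if $0\le\theta<\cos^2\frac\pi{2m+2}$.*

**Proof.** For $\phi\in(0,\pi/2)$, put

$$\theta'=\cos^2\phi,\qquad\nu_i=\frac{\cos(i\phi)}{2\cos\phi\,\cos((i-1)\phi)} .$$

Then $\nu_1=1/2$. As long as $i\phi<\pi/2$, we have $0<\nu_i\le1/2$, and the cosine addition formula gives

$$\nu_{i+1}=1-\frac1{4\theta'\nu_i}=\Psi(\theta'\nu_i).$$

Suppose first that $\theta$ exceeds the threshold. Choose $\phi<\pi/(2m+2)$ with $\theta'<\theta$, so that $\nu_1,\dots,\nu_{m+1}>0$. For $k\ge1$, let $i(k)=k-k'$, where $k'<k$ is the last iteration without extrapolation. Then $i(k)\le m+1$.

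Apply (3.1) with $\zeta=\theta'\nu_{i(k)}$ for an extrapolated step and with $\zeta=\infty$ otherwise. In both cases,

$$F(x^{k+1})+\frac{\nu_{i(k+1)}\|\Delta_{k+1}\|^2}{\alpha g(x^{k+1})}\le F(x^k)+\frac{\theta'}\theta\cdot\frac{\nu_{i(k)}\|\Delta_k\|^2}{\alpha g(x^k)} .$$

Hence the run is dissipative.

Suppose next that $\theta$ is below the threshold. Choose $\phi>\pi/(2m+2)$ with $\theta'>\theta$. Let $\beta_{k_0}=0$ be followed by $m$ positive parameters. Form a history from $\beta_{k_0},\beta_{k_0+1},\dots$, with $\gamma_0=\gamma_1=1$ and $\gamma_{i+1}=\theta'\beta_{k_0+i}^2\gamma_i$ for $i\ge1$. Then $\mu_i=\nu_i$, and the first nonpositive term has index $N\le m+1$.

Decrease $\gamma_N$ slightly, and apply Theorem 5.1(ii) with $M>N+k_0$ a multiple of the period. The run starting at $p_{M-k_0}$ reaches $p_0$ at iteration $k_0$ and is periodic. □

The experiments in [9] use convex $h$, $\alpha=1/L$ and a restart every 100 iterations. For that schedule the critical value is about $0.99975$, while the value used there is about $1.0001$.

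### 6.2. Extrapolation without a test

Let $\beta>0$ and $\tau\beta^2<1$. The concave function $\Psi(\zeta)-\beta^2\zeta$ is positive at $\zeta_\star$ and tends to $-\infty$ at both ends of $(0,\infty)$. It therefore has exactly two zeros $\zeta_-<\zeta_+$. Define

$$\kappa_\star:=\zeta_+/\zeta_- .$$

**Theorem 6.3.** *Let $\beta>0$ and $\tau\beta^2<1$, and consider $x^{k+1}=T_k(\beta_k)$.*

(i) *Suppose that $\beta_k\le\beta$ for all $k$, and that $0<\gamma_-\le g\le\gamma_+$ on $\operatorname{dom}(f)$ with $\gamma_+/\gamma_-<\kappa_\star$. Then every run is dissipative.*

(ii) *Suppose that $\beta_k=\beta$ for $k\ge1$ and that $\kappa>\kappa_\star$. Then the iteration cycles on a planar problem with $\sup g/\inf g\le\kappa$ on $\operatorname{dom}(f)$.*

**Proof.** For Item (i), choose $\nu>0$ with $[\nu\gamma_-,\nu\gamma_+]\subset(\zeta_-,\zeta_+)$. On this interval, $\Psi(\zeta)\ge(\beta^2+\epsilon)\zeta$ for some $\epsilon>0$. Inequality (3.1) with $\zeta=\nu g(x^{k+1})$ gives

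$$F(x^{k+1})+\frac{(\beta^2+\epsilon)\nu}\alpha\|\Delta_{k+1}\|^2\le F(x^k)+\frac{\beta^2\nu}\alpha\|\Delta_k\|^2 .$$

Summation proves the assertion.

For Item (ii), take $\kappa'\in(\kappa_\star,\kappa)$. Let $\gamma_k=\kappa'$ for $k\le q$ and $\gamma_k=1$ for $k>q$, with $q$ to be chosen. The map $\zeta\mapsto\Psi(\zeta)/\beta^2$ is nondecreasing, and it lies below the identity outside $[\zeta_-,\zeta_+]$.

We have $\mu_1/\beta^2=\Psi(\infty)/\beta^2\ge\zeta_+$. While $\gamma_k$ is constant, $\mu_k/\beta^2$ is therefore nonincreasing and approaches $\zeta_+$. For large $q$, this gives

$$\zeta_q=\frac{\mu_q}{\beta^2\kappa'}<\zeta_- .$$

From then on $\zeta_k$ decreases. It cannot remain positive, because the map has no fixed point in $(0,\zeta_-)$ and is negative near $0$. Hence some $\mu_N$ is nonpositive.

Decrease $\gamma_N$ slightly, and apply Theorem 5.1(ii) with $\gamma_-$ so close to $1$ that $\kappa'/\gamma_-\le\kappa$. □

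For convex $h$ we have $\tau=1$ and $\zeta_-<1/2<\zeta_+$. Solving the two quadratic equations yields

$$\kappa_\star=\frac{b+\sqrt{b^2-\beta^2}}{1-\sqrt{1-\beta^2}},\qquad b=1-\frac{\sigma(1-\beta^2)}2 .$$

For $\alpha=1/L$ this is $1/(1-\sqrt{1-\beta^2})$, and $\kappa<\kappa_\star$ is equivalent to $\beta<\sqrt{2\kappa-1}/\kappa$.

For example, if $g$ varies by ten percent, every $\beta\le0.995$ is admissible without a test. The bound $1/\sqrt\kappa$ stops at about $0.953$. As $\kappa\to\infty$, the admissible range shrinks to $\{0\}$. Thus a restriction of the kind imposed in [3] is unavoidable for the iteration (1.2) without a test.

## 7. Conclusion

The backtracking step of PGSA_BE is necessary for a general convergence guarantee. For constant extrapolation, its threshold is optimal when $h$ is convex or $\alpha=1/L$. Both facts follow from the recursion (5.1), which also gives the exact threshold for smaller steps and the exact range of denominators for which no test is needed.

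We have not decided the equality cases of the thresholds. For $\alpha<1/L$, we have realized only those unsafe histories in which $\zeta_k$ is nonincreasing. This suffices for Theorems 6.1 and 6.3, but leaves Corollary 5.3 open for such step sizes. The lower bounds do not apply to tests that read objective values, or to methods that modify $c_k$, such as those in [4,7].

## Appendix A. Proof of Lemma 2.1

We first prove Item (i). For $z\ge1$, we have $P(z)=1+\frac s2-(1+s)z$. For $0\le z\le1$,

$$P(z)=1-\frac\sigma2-(1-\sigma)z-\frac{\sigma+s}2z^2 .$$

If $\zeta\le\bar\zeta$, the derivative of $\zeta z^2+P(z)$ on $[0,1]$ is at most $(1-\sigma)(z-1)\le0$. The minimum is then attained on $[1,\infty)$, at $\bar\zeta/\zeta$.

If $\zeta>\bar\zeta$, the derivative is positive on $[1,\infty)$. The minimum is then attained on $[0,1]$, at $(1-\sigma)/(2\zeta-\sigma-s)$.

Substitution gives $\Psi(\zeta)$ in both cases. The remaining assertions hold because $\Psi$ is a finite infimum of nondecreasing affine functions.

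Next, $t:=\sqrt\tau$ is the unique positive root of

$$\chi(r):=(2-\sigma)r^2-2(1-\sigma)r-(\sigma+s).$$

Since $\chi(1)=-s$ and $\chi(\sqrt{1+s})=(1-\sigma)(\sqrt{1+s}-1)^2$, Item (iii) follows.

Finally, $P(1/t)=\chi(t)/(2t^2)=0$, so Item (i) gives $\Psi(\zeta)\le\zeta/\tau$. Put

$$\zeta_\star=\tfrac12\big(\sigma+s+(1-\sigma)t\big)\ge\bar\zeta .$$

If $\sigma<1$, then $\rho(\zeta_\star)=1/t$, and equality holds at $\zeta_\star$. If $\sigma=1$, then $\zeta_\star=\bar\zeta=\tau/2$ and $\Psi(\zeta_\star)=1/2$. This proves Item (ii). □
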